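\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RX}{(-\infty,+\infty]}
\newcommand{\Pair}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily\LARGE A short convergence proof for homotopy smoothing\\
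in composite convex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the $\mathcal O(1/k)$ theorem of Nguyen, Fercoq and Cevher for the
linearized accelerated smoothed gap reduction algorithm (ASGARD). The dual point computed at
an iteration provides a lower model of the smoothed objective for all values of the smoothing
parameter at once. With this model, the usual three-line analysis of the accelerated proximal
gradient method applies although the parameter decreases. Neither cocoercivity nor
differentiation in the parameter is needed. One constant is misprinted in the original
statement. We prove the theorem with the constant that the original proof yields, and we show
by examples that the three bounds containing the misprint are false as printed.
\end{abstract}

\section{Introduction}
Many models in imaging and statistics combine a smooth loss, a simple regularizer, and a
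nonsmooth function of a linear transform of the unknown. They fit the following template.

\begin{problem}\label{p1}
Given real Hilbert spaces $\HH$ and $\GG$, a bounded linear operator $M\colon\HH\to\GG$, a convex
function $f\colon\HH\to\RR$ with $L_f$-Lipschitz gradient, and proper lower semicontinuous convex
functions $g\colon\HH\to\RX$ and $h\colon\GG\to\RX$, solve
\begin{equation}
F^\star=\min_{x\in\HH}\;\{f(x)+g(x)+h(Mx)\}.
\end{equation}
The minimum is assumed to be finite and attained, and $x^\star$ denotes any minimizer.
\end{problem}

Taking for $h$ the indicator function $\iota_{\{c\}}$ of a point $c\in\GG$ imposes the constraint
$Mx=c$. In that case $(x^\star,y^\star)$ is a saddle point of the Lagrangian precisely when
\begin{equation}\label{saddle}
(\forall x\in\HH)\quad f(x)+g(x)+\Pair{Mx-c}{y^\star}\geq F^\star.
\end{equation}

Nesterov \cite{Nes05} proposed to replace $h$ by a smooth approximation $h_\beta$, with $\beta>0$
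fixed, and to apply an accelerated method. Tran-Dinh, Fercoq and Cevher \cite{TFC} let $\beta$
decrease along the iterations and obtained, for $f=0$, an $\mathcal O(1/k)$ rate that also covers
constraints. Nguyen, Fercoq and Cevher extended the method to Problem~\ref{p1}. Their main
theorem, \cite[Theorem~3.6]{NFC}, is the subject of this paper.

The difficulty is that the function being minimized changes at every iteration. In
\cite[Lemma~2.4 and Proposition~3.5]{NFC} the change is estimated by differentiating $h_\beta$ in
$\beta$. This creates an error involving $\nabla h_\beta$ at a point where the algorithm never
evaluates it. The error is then cancelled by combining cocoercivity, a strengthened gradient
inequality, and an identity between squared norms. The related analyses of Tran-Dinh
\cite[Lemma~3]{TD17} and of Bo\c t and B\"ohm \cite[Lemma~3.3]{BB} follow this route as well, and the
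key lemma of the later unified analysis \cite[Lemma~2]{TD21} ends with the same remainder term.

In our proof this error never arises. The function $h_\beta(u)$ is a supremum of functions that are
affine in the \emph{pair} $(u,\beta)$, and each iteration selects one of them. The accelerated
method compares its new iterate with a convex combination of the old iterate and $x^\star$. We
take the same combination of the corresponding smoothing parameters, $\beta_k$ and $0$. All that
is required is
\begin{equation}\label{key}
\beta_{k+1}\geq(1-\tau_k)\beta_k+\tau_k\cdot 0,
\end{equation}
which holds for the ASGARD rule $\beta_{k+1}=\beta_k/(1+\tau_k)$ because $1/(1+\tau)\geq1-\tau$. The
same scalar inequality gives the decay of the parameters.

The ingredients have well-known origins. The three-line estimate for a fixed objective is the one
used by Tseng \cite{Tse08} for the scheme of Auslender and Teboulle \cite{AT06}. Absorbing the factor
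$1-\tau$ into the smoothing parameter is an idea of Nesterov's excessive gap technique
\cite{Nes05b}. Condition \eqref{key} appears in \cite[Lemma~5]{TFC} for a different, dual algorithm.
For constrained problems with a quadratic penalty it also appears in \cite[Section~3.3]{TFC} and
\cite[Lemma~2]{TD19}. The final passage from the smoothed gap to the objective value and the
infeasibility is the elementary computation of \cite[Lemma~1 and Theorem~4]{TFC}, which we carry out
in full. Our contribution is to observe that \eqref{key} and the lower model suffice for the
unmodified algorithm of \cite{NFC} and for arbitrary $h$, so that the calculus of $h_\beta$
described above can be dropped.

Section~\ref{sct:prem} recalls two textbook inequalities. The theorem is proved in
Sections~\ref{sct:alg}--\ref{sct:rate}. The remarks of Section~\ref{sct:ext} and the examples of
Section~\ref{sct:ex} are not used in the proof.

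\medskip
\noindent{\bf Notation.}
We fix $\dot y\in\GG$ and a bounded self-adjoint operator $S$ on $\GG$ that is bounded below by a
positive multiple of the identity. We write $\norm{y}_S^2=\Pair{y}{Sy}$, so that
$|\Pair{u}{y}|\leq\norm{u}_{S^{-1}}\norm{y}_S$, and we set
$\norm{M}_{S^{-1}}=\sup_{\norm{x}\leq1}\norm{Mx}_{S^{-1}}$. The conjugate of $h$ is $h^*$, and
$\prox_g(x)$ is the minimizer of $g+\frac12\norm{\cdot-x}^2$.

\section{Preliminaries}\label{sct:prem}

\begin{lemma}\label{l:growth}
Let $p$ minimize a proper function $\varphi$ that is $\mu$-strongly convex for a norm $|\cdot|$. Then
$\varphi(p)+\frac\mu2|z-p|^2\leq\varphi(z)$ for every $z$.
\end{lemma}
\begin{proof}
For $t\in(0,1)$ we have
$\varphi(p)\leq\varphi((1-t)p+tz)\leq(1-t)\varphi(p)+t\varphi(z)-\frac\mu2t(1-t)|z-p|^2$.
Subtract $(1-t)\varphi(p)$, divide by $t$, and let $t\downarrow0$.
\end{proof}

\begin{definition}[\cite{Nes05}]
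Set $q=\frac12\norm{\cdot-\dot y}_S^2$. For every $\beta\geq0$, define
\begin{equation}\label{hbeta}
h_\beta\colon u\mapsto\sup_{y\in\dom h^*}\{\Pair{u}{y}-h^*(y)-\beta q(y)\}
\quad\text{and}\quad F_\beta=f+g+h_\beta\circ M.
\end{equation}
When $\beta>0$, the function being maximized is upper semicontinuous and strongly concave. Its
unique maximizer is denoted by $y^*_\beta(u)$.
\end{definition}

Clearly $F_\beta$ is nonincreasing in $\beta$. Moreover $h_0=h^{**}=h$, so that $F_0(x^\star)=F^\star$.

\begin{lemma}\label{l:upper}
Let $\beta>0$ and $u,e\in\GG$. Then
$h_\beta(u+e)\leq h_\beta(u)+\Pair{e}{y^*_\beta(u)}+\frac1{2\beta}\norm{e}_{S^{-1}}^2$.
\end{lemma}
\begin{proof}
Set $p=y^*_\beta(u)$. Lemma~\ref{l:growth}, applied to $h^*+\beta q-\Pair{u}{\cdot}$, gives for every
$y\in\dom h^*$
\[
\Pair{u+e}{y}-h^*(y)-\beta q(y)\leq h_\beta(u)+\Pair{e}{p}+\Pair{e}{y-p}-\tfrac\beta2\norm{y-p}_S^2.
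\]
The last two terms add up to at most $\frac1{2\beta}\norm{e}_{S^{-1}}^2$.
\end{proof}

\section{Main results}\label{sct:main}

\subsection{The algorithm}\label{sct:alg}
Algorithm~\ref{alg} is \cite[Algorithm~1]{NFC}. For its steps to be defined, $L_f$ and $M$ must not
both vanish. The cubic in Step~\ref{s:tau} is increasing on $[0,+\infty)$, negative at $0$ and
positive at $1$. Hence $\tau_{k+1}$ is well defined and lies in $(0,1)$.

\begin{algorithm}[ht]
\caption{Linearized ASGARD \cite{NFC}}\label{alg}
\begin{algorithmic}[1]
\STATE Choose $\beta_0>0$ and $\bar x^0,\tilde x^0\in\HH$, and set $\tau_0=1$.
\FOR{$k=0,1,\ldots$}
\STATE $\hat x^k=(1-\tau_k)\bar x^k+\tau_k\tilde x^k$
\STATE $\beta_{k+1}=\beta_k/(1+\tau_k)$ and $B_{k+1}=L_f+\norm{M}_{S^{-1}}^2/\beta_{k+1}$\label{s:beta}
\STATE $y^k=y^*_{\beta_{k+1}}(M\hat x^k)$
\STATE $\tilde x^{k+1}=\prox_{g/(\tau_kB_{k+1})}\big(\tilde x^k-\frac1{\tau_kB_{k+1}}(\nabla f(\hat x^k)+M^*y^k)\big)$\label{s:prox}
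\STATE $\bar x^{k+1}=(1-\tau_k)\bar x^k+\tau_k\tilde x^{k+1}$
\STATE $\tau_{k+1}$ is the positive root of
$t\mapsto(1-L_f/B_{k+1})t^3+t^2+\tau_k^2t-\tau_k^2$\label{s:tau}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Throughout, we write
\begin{equation}
\gamma_k=\tau_k^2B_{k+1}\quad\text{and}\quad R=\norm{\tilde x^0-x^\star}.
\end{equation}
In particular, $\gamma_0=B_1=L_f+2\norm{M}_{S^{-1}}^2/\beta_0$.

\subsection{Decay of the parameters}

\begin{lemma}\label{l:par}
For every $k\in\NN$,
\begin{equation}
\gamma_{k+1}=(1-\tau_{k+1})\gamma_k,\qquad\tau_k\geq\frac1{k+1},\qquad
\gamma_k\leq\frac{B_1}{k+1},\qquad\beta_k\leq\frac{\beta_0}{k+1}.
\end{equation}
\end{lemma}
\begin{proof}
Set $t=\tau_{k+1}$. Step~\ref{s:beta} gives $B_{k+2}=B_{k+1}+(B_{k+1}-L_f)t$, so the first identity is
the cubic equation multiplied by $B_{k+1}$. That equation also gives
\[
(1-t)\tau_k^2\leq t^2(1+t)\leq t^2/(1-t),\quad\text{whence}\quad 1/\tau_{k+1}\leq1+1/\tau_k.
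\]
As $\tau_0=1$, we get $\tau_k\geq\frac1{k+1}$. Therefore $\gamma_{k+1}\leq\frac{k+1}{k+2}\gamma_k$ and
$\beta_{k+1}\leq\frac{k+1}{k+2}\beta_k$, and the last two bounds follow.
\end{proof}

\subsection{Rate of convergence}\label{sct:rate}
We first bound the smoothed gap, for an arbitrary function $h$.

\begin{proposition}\label{t1}
For every $k\in\NN$, we have $F_{\beta_{k+1}}(\bar x^{k+1})-F^\star\leq\gamma_kR^2/2$.
\end{proposition}
\begin{proof}
Fix $k$ and consider the convex function
\[
\ell\colon x\mapsto f(\hat x^k)+\Pair{x-\hat x^k}{\nabla f(\hat x^k)}+g(x)+\Pair{Mx}{y^k}-h^*(y^k).
\]
Using the convexity of $f$ and taking $y=y^k$ in \eqref{hbeta}, we obtain the lower model
\begin{equation}\label{lower}
(\forall\beta\geq0)(\forall x\in\HH)\quad\ell(x)-\beta q(y^k)\leq F_\beta(x).
\end{equation}
Step~\ref{s:prox} says that $\tilde x^{k+1}$ minimizes the $\gamma_k$-strongly convex function
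$\varphi=\tau_k\ell+\frac{\gamma_k}2\norm{\cdot-\tilde x^k}^2$. Now
\begin{align}
F_{\beta_{k+1}}(\bar x^{k+1})
&\leq\ell(\bar x^{k+1})-\beta_{k+1}q(y^k)+\tfrac{B_{k+1}}2\norm{\bar x^{k+1}-\hat x^k}^2\label{c1}\\
&\leq(1-\tau_k)\big(\ell(\bar x^k)-\beta_kq(y^k)\big)+\varphi(\tilde x^{k+1})\label{c2}\\
&\leq(1-\tau_k)F_{\beta_k}(\bar x^k)+\tau_kF^\star
+\tfrac{\gamma_k}2\big(\norm{x^\star-\tilde x^k}^2-\norm{x^\star-\tilde x^{k+1}}^2\big).\label{c3}
\end{align}
Inequality \eqref{c1} is the sum of the descent inequality for $f$ and of Lemma~\ref{l:upper} at
$u=M\hat x^k$. Inequality \eqref{c2} uses the convexity of $\ell$, condition \eqref{key} with $q\geq0$,
and $\bar x^{k+1}-\hat x^k=\tau_k(\tilde x^{k+1}-\tilde x^k)$. Inequality \eqref{c3} is
Lemma~\ref{l:growth} for $\varphi$ with $z=x^\star$, followed by \eqref{lower} at $(\bar x^k,\beta_k)$ and
at $(x^\star,0)$. For $k=0$ the terms with the factor $1-\tau_0=0$ are absent, so $\bar x^0$ need not
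belong to $\dom g$.

Set $E_0=R^2/2$ and
$E_{k+1}=(F_{\beta_{k+1}}(\bar x^{k+1})-F^\star)/\gamma_k+\frac12\norm{x^\star-\tilde x^{k+1}}^2$.
Subtract $F^\star$ in \eqref{c3} and divide by $\gamma_k$. Since $(1-\tau_k)/\gamma_k=1/\gamma_{k-1}$ for
$k\geq1$, this gives $E_{k+1}\leq E_k$ for all $k\in\NN$. Hence $E_{k+1}\leq R^2/2$.
\end{proof}

\begin{theorem}\label{t3}
Let $(\bar x^k)_{k\in\NN}$ be produced by Algorithm~\ref{alg} for Problem~\ref{p1}, and let $k\in\NN$.
\begin{enumerate}
\item[\rm(i)] Let $h=\iota_{\{c\}}$, let $(x^\star,y^\star)$ be a saddle point, and set $F=f+g$. Then
\begin{align}
F(\bar x^{k+1})-F^\star&\geq-\norm{y^\star}_S\norm{M\bar x^{k+1}-c}_{S^{-1}},\label{b1}\\
F(\bar x^{k+1})-F^\star&\leq\frac{B_1R^2+\beta_0\norm{y^\star-\dot y}_S^2}{2(k+1)}
+\norm{y^\star}_S\norm{M\bar x^{k+1}-c}_{S^{-1}},\label{b2}\\
\norm{M\bar x^{k+1}-c}_{S^{-1}}&\leq\frac{\beta_0}{k+1}\bigg[\norm{y^\star-\dot y}_S
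+\Big(\norm{y^\star-\dot y}_S^2+\frac{B_1R^2}{\beta_0}\Big)^{1/2}\bigg].\label{b3}
\end{align}
\item[\rm(ii)] Let $h$ be finite with $|h(u)-h(v)|\leq D\norm{u-v}_{S^{-1}}$ for all $u,v\in\GG$, and set
$F=f+g+h\circ M$. Then
\begin{equation}\label{b4}
F(\bar x^{k+1})-F^\star\leq\frac{B_1R^2}{2(k+1)}+\frac{\beta_0}{k+1}\big(D^2+\norm{\dot y}_S^2\big).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Set $x=\bar x^{k+1}$, $\beta=\frac{\beta_0}{k+1}$ and $\varepsilon=\frac{B_1R^2}{2(k+1)}$.
By Lemma~\ref{l:par} and Proposition~\ref{t1},
\begin{equation}\label{gap}
F_\beta(x)-F^\star\leq F_{\beta_{k+1}}(x)-F^\star\leq\varepsilon.
\end{equation}

(i) Set $r=\norm{Mx-c}_{S^{-1}}$ and $d=\norm{y^\star-\dot y}_S$. Since $h^*=\Pair{c}{\cdot}$, we have
$h_\beta(Mx)=\Pair{Mx-c}{\dot y}+r^2/(2\beta)$. Thus \eqref{saddle} and \eqref{gap} give
\[
0\leq F(x)-F^\star+\Pair{Mx-c}{y^\star}\leq\varepsilon+dr-\frac{r^2}{2\beta}
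=\varepsilon+\frac{\beta d^2}2-\frac{(r-\beta d)^2}{2\beta}.
\]
As $|\Pair{Mx-c}{y^\star}|\leq r\norm{y^\star}_S$, the two inequalities yield \eqref{b1} and \eqref{b2}.
Comparing the two ends yields $r\leq\beta\big(d+(d^2+2\varepsilon/\beta)^{1/2}\big)$, which is \eqref{b3}.

(ii) For $y\in\GG$ and $t>0$, we have
$h^*(y)\geq\Pair{tSy}{y}-h(tSy)\geq t\norm{y}_S(\norm{y}_S-D)-h(0)$. Letting $t\to+\infty$, we see
that every $y\in\dom h^*$ satisfies $\norm{y}_S\leq D$, and hence $q(y)\leq D^2+\norm{\dot y}_S^2$.
By \eqref{hbeta}, $F=F_0\leq F_\beta+\beta(D^2+\norm{\dot y}_S^2)$, and \eqref{b4} follows from \eqref{gap}.
\end{proof}

\subsection{Comparison and extensions}\label{sct:ext}

\begin{remark}\label{r:print}
Theorem~\ref{t3} is the statement that the proof of \cite[Theorem~3.6]{NFC} establishes. It differs
from the printed wording in three places.
\begin{enumerate}
\item[(a)] The printed bounds have $B_0=L_f+\norm{M}_{S^{-1}}^2/\beta_0$ in place of $B_1$, although
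their proof uses $B_1$. We have $B_0\leq B_1\leq2B_0$, and Section~\ref{sct:ex} shows that each of
\eqref{b2}, \eqref{b3} and \eqref{b4} is false with $B_0$.
\item[(b)] The printed form of \eqref{b4} has $\norm{\dot y}$ where its proof has $\norm{\dot y}_S$. The
Lipschitz hypothesis is understood as in that proof: it bounds $\dom h^*$ in the $S$-norm.
\item[(c)] In \cite{NFC}, $(x^\star,y^\star)$ is a pair of primal and dual solutions, and $\ri(\dom g)$ is
assumed to contain a feasible point. These hypotheses serve only to supply \eqref{saddle}. They
imply it in finite dimension \cite[Theorem~28.2]{Roc}, and in Hilbert spaces the saddle point
property is part of the framework of \cite[Section~1]{NFC}. We have assumed it directly.
\end{enumerate}
\end{remark}

\begin{remark}
Proposition~\ref{t1} does not use the fact that $q$ is quadratic. Let $q\geq0$ be lower
semicontinuous, finite on $\dom h^*$, and $1$-strongly convex for some equivalent norm on $\GG$, and
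replace $\norm{\cdot}_{S^{-1}}$ by the dual of that norm. The same proof gives
\[
(\forall k\in\NN)\quad F_0(\bar x^{k+1})-F^\star\leq\frac1{k+1}\Big(\frac{B_1R^2}2+\beta_0\sup_{\dom h^*}q\Big).
\]
This covers the entropy smoothing of a finite maximum. By contrast, \cite[Lemma~2]{TFC} and
\cite[Theorem~1]{TD17} require $\nabla q$ to be Lipschitz continuous, and give the rate
$\mathcal O(1/k)$ only when its Lipschitz constant is $1$.
\end{remark}

\begin{remark}\label{r:var}
The two variants \cite[Algorithms~2 and~3]{NFC} need no new argument.

The first uses an old gradient $\nabla f(z^k)$, where, for fixed $\sigma,\delta>0$,
\[
e_k=\tfrac12\norm{\bar x^{k+1}-z^k}^2-\tfrac12\norm{\bar x^{k+1}-\hat x^k}^2\leq\sigma(\gamma_k/L_f)^{2+\delta}.
\]
Linearize $f$ at $z^k$ in the definition of $\ell$. Then \eqref{lower} still holds and \eqref{c1} gains
the term $L_fe_k$. Hence $E_{k+1}\leq E_k+\sigma(\gamma_k/L_f)^{1+\delta}$, and Theorem~\ref{t3} holds with
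$R^2$ increased by $2\sigma(B_1/L_f)^{1+\delta}\sum_{j\geq1}j^{-1-\delta}$.

The second keeps the update of $\beta_k$ and finds $B_{k+1}$ by a line search. It enforces \eqref{c1}
and $\gamma_{k+1}=(1-\tau_{k+1})\gamma_k$, so Proposition~\ref{t1} is unchanged. Its constants are
nondecreasing and satisfy $B_{k+1}\leq a(L_f+\norm{M}_{S^{-1}}^2/\beta_{k+1})$ for a fixed $a>1$.
Whenever $(B_k)$ is nondecreasing,
\begin{equation}\label{tauup}
\frac1{\tau_k}\leq\frac{\sqrt{1-\tau_{k+1}}}{\tau_{k+1}}\leq\frac1{\tau_{k+1}}-\frac12,
\quad\text{whence}\quad\tau_k\leq\frac2{k+2}.
\end{equation}
The product $\gamma_k\beta_{k+1}$ is therefore $\mathcal O(1/k^2)$, while the ratio
$\gamma_k/\beta_{k+1}=(B_1/\beta_1)\prod_{j=1}^k(1-\tau_j^2)$ has a positive limit. So $\gamma_k$ and
$\beta_k$ are again $\mathcal O(1/k)$.
\end{remark}

\section{Examples}\label{sct:ex}
This section justifies Remark~\ref{r:print}(a). In both examples $\HH=\RR^2$, $f=0$, $L_f=0$, $S=I$,
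$\dot y=0$, $\beta_0=\norm{M}=1$, $\bar x^0=\tilde x^0=(1,0)$, $x^\star=0$ and $y^\star=0$. Hence
$B_0=R=1$. The second coordinate of every primal iterate is zero, and we identify the iterate with
its first coordinate.

\subsection{The bounds on the objective value}
Let $\GG=\RR$, $M(\xi_1,\xi_2)=\xi_2$ and $g(\xi_1,\xi_2)=|\xi_1|/2$. Take either $h=\iota_{\{0\}}$ or
$h=|\cdot|/4$. Then $y^k=0$, and Step~\ref{s:prox} is soft thresholding at the level
$\beta_{k+1}/(2\tau_k)$. Since $\beta_1=1/2$, we get $\bar x^1=\tilde x^1=3/4$. Since $\tau_1\geq1/2$, we
have $\beta_2\leq1/3$ and the next threshold is at most $1/3$. Consequently
\[
\bar x^2=\frac34-\frac{\beta_2}2\geq\frac7{12}\quad\text{and}\quad F(\bar x^2)-F^\star\geq\frac7{24}.
\]
With $B_0$ in place of $B_1$ and $k=1$, the right-hand sides of \eqref{b2} and \eqref{b4} would be
$1/4$ and $9/32$. Both are smaller than $7/24$.

\subsection{The bound on the infeasibility}
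Let $n\geq2$, $\theta=\pi/(2n)$, $\GG=\RR^2$, $M=\operatorname{diag}(\sin\theta,1)$, $g=0$ and
$h=\iota_{\{0\}}$. With $B_0$ in place of $B_1$, \eqref{b3} would read $n\norm{M\bar x^n}\leq1$. We show
that this fails for large $n$.

Set $\rho_k=(1-\tau_k^2)^{1/2}$. For $k\geq1$, the cubic equation is equivalent to
$1/\tau_k=1+\rho_k/\tau_{k-1}$. We have $\rho_k\leq1-\tau_k^2/2$, and
$\frac1{k+1}\leq\tau_k\leq\frac2{k+2}$ by Lemma~\ref{l:par} and \eqref{tauup}. Therefore
\begin{equation}\label{log}
\frac1{\tau_k}\leq\frac1{\tau_{k-1}}+1-\frac1{4(k+1)},\quad\text{whence}\quad
\frac1{\tau_{n-1}}\leq n-\frac{\log n}4+\mathcal O(1).
\end{equation}
The algorithm reads $\tilde x^{k+1}=\tilde x^k-(\sin^2\theta)\hat x^k/\tau_k$ and
$\bar x^{k+1}=(\cos^2\theta)\hat x^k$. Set $w_0=0$, $w_k=(\tan\theta)\bar x^k/\tau_{k-1}$ for $k\geq1$,
and $z_k=\tilde x^k+\mathrm iw_k\in\mathbb C$. Then $\hat x^k/\tau_k=\tilde x^k+\rho_kw_k\cot\theta$, and
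the iteration becomes a damped rotation:
\[
z_0=1,\qquad z_{k+1}=(\cos\theta)\,e^{\mathrm i\theta}(\tilde x^k+\mathrm i\rho_kw_k).
\]
It follows that $|z_k|\leq1$ and $|w_{k+1}|\leq|w_k|+\theta$, so that
$\tau_k|w_k|\leq k\tau_k\theta\leq2\theta$. Since $1-\rho_k\leq\tau_k^2$, we obtain
\begin{align*}
|z_{k+1}|^2&=(\cos^2\theta)(|z_k|^2-\tau_k^2w_k^2)\geq|z_k|^2-5\theta^2,\\
|z_{k+1}-e^{\mathrm i\theta}z_k|&\leq1-\cos\theta+(1-\rho_k)|w_k|\leq\theta^2+2\theta\tau_k.
\end{align*}
Summing over $k<n$ gives $|z_n|^2\geq1-\mathcal O(1/n)$ and
$|\tilde x^n|\leq|z_n-\mathrm i|=\mathcal O((\log n)/n)$. Thus $|w_n|\geq1-\mathcal O(1/n)$. By \eqref{log},
\[
n\norm{M\bar x^n}=n\tau_{n-1}|w_n|\cos\theta\geq1+\frac{\log n}{4n}-\mathcal O\Big(\frac1n\Big),
\]
and the right-hand side exceeds $1$ when $n$ is large.

\section{Conclusion}
Once the smoothing parameter is averaged together with the iterate, linearized ASGARD is analyzed
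by the same three inequalities as the accelerated proximal gradient method. The decrease of the
parameter adds only the scalar condition \eqref{key}. This proves the theorem of Nguyen, Fercoq and
Cevher, with its misprinted constant corrected, and the argument carries over to old gradients,
line search and nonquadratic smoothing.

\medskip
\noindent{\small Numbered results in works listed with an arXiv identifier refer to the arXiv version.}

\end{document}
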